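# Pitman–Yor κ-Explorer for Minimax Model Estimation in Large MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which prior makes posterior variance the right exploration signal for minimax transition estimation in an unknown Markov decision process (MDP). Bayesian κ-Explorer (Gu et al., 2026b) uses Dirichlet priors and is compared with an asymptotic benchmark of $C^\star/\varepsilon^2$ steps for squared $\ell_2$ error $\varepsilon^2$. In large state spaces, both the priors and the benchmark lose a polynomial factor. We exhibit MDPs on which every Dirichlet posterior mean needs $\Omega(SA/\varepsilon^2)$ steps, although $\widetilde{\mathcal O}(SA/\varepsilon)$ suffice. The remedy is a Pitman–Yor prior with discount $1-\varepsilon$. Its posterior variance has a closed form, and stopping on it controls the true error for every transition distribution, with constants independent of $S$. The resulting explorer attains a new finite-accuracy benchmark in every communicating MDP, up to logarithmic factors and a start-up cost linear in $SA$. We prove a matching local lower bound and recover the constant $C^\star$ as $\varepsilon\to0$ and then $\kappa\to\infty$.

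## 1 Introduction

An agent that learns all transition distributions of an MDP from one trajectory must decide how many samples each state–action pair deserves. Under squared $\ell_2$ loss, the usual answer is proportional to $1-\|p\|_2^2$, where $p$ is the next-state distribution (Shekhar et al., 2020; Kartik et al., 2021). Diffuse transitions are then the most expensive ones. Explorers for other losses follow the same principle (Tarbouriech et al., 2020; Gu et al., 2026a).

This answer is asymptotic, and two difficulties appear when a pair receives fewer samples than there are states. First, most of the error of the empirical distribution may come from successors seen only once. A better estimator can make such a pair cheap, but the agent must recognize this from the data. Second, the agent must navigate long before it knows the kernel in total variation.

Bayesian κ-Explorer (Gu et al., 2026b) rewards each pair by a power of its Dirichlet posterior variance. For large $\kappa$ and $T$, and under a stability assumption, its largest posterior variance approaches the allocation benchmark $C^\star/T$. The guarantee treats all Dirichlet priors alike, because the prior washes out in the limit. It leaves open which prior to use, whether posterior variance reflects the true error, and whether $C^\star/T$ is the right target at a finite budget.

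We answer these three questions. No Dirichlet prior is adequate, even if its concentration is fitted to the data. A Pitman–Yor prior that *subtracts* almost one count from each observed successor is adequate on every kernel. It leads to an intrinsic complexity under which very diffuse transitions are as cheap as deterministic ones. We know of no earlier guarantee for this problem that improves polynomially on $C^\star/T$, even when pairs can be sampled directly.

Several ingredients have precedents.

- **The estimator** is absolute discounting (Ney et al., 1994). Teh (2006) linked it to the process of Pitman and Yor (1997), and Falahatgar et al. (2017) analyzed its KL risk. With a fixed discount, Pitman–Yor credible sets can fail to cover (Franssen and van der Vaart, 2022). Our discount depends on the target accuracy.
- **The complexity** is a multinomial version of the ideal risk of Donoho and Johnstone (1994), with the $1/\varepsilon$ floor familiar from sequential mean estimation (Dagum et al., 2000). Instance-wise guarantees for one distribution are known in $\ell_1$ (Valiant and Valiant, 2016), in KL (Orlitsky and Suresh, 2015; Han et al., 2025), and sequentially in $\ell_\infty$ (Narayanan et al., 2024). Our lower bound uses multiplicative neighborhoods, as do Feldman et al. (2024).
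- **The planner** combines delayed Q-learning (Strehl et al., 2006) with the greedy covering argument (Chvátal, 1979). Tarbouriech et al. (2021) study sample collection in unknown MDPs. Wang (2026) already collects quotas at their flow cost, up to logarithms, with start-up cost $\widetilde{\mathcal O}(D^2SA)$. We include our own version because we also need its leading constant.

Section 2 defines the benchmark, and Section 3 gives the algorithm and its guarantees. Section 4 separates it from all Dirichlet priors. Section 5 presents the analysis, with proofs in the appendices.

## 2 Problem Formulation

The MDP has $S\ge2$ states and $A$ actions. We write $z=(s,a)$ for a pair and $P_z=P(\cdot\mid s,a)$ for its row. The unknown kernel $P^\star$ is communicating. Its diameter $D$ is the largest, over two states, of the least expected time to travel from one to the other. The successors of $z$ are read from an i.i.d. stream with law $P^\star_z$, and $N_t(z)$ counts visits to $z$ before time $t$. Unlabeled norms are Euclidean, and $C,c>0$ denote universal constants.

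An explorer follows one trajectory, stops at a time $\tau$, and returns $\widehat P$. It is **$\varepsilon$-accurate** if, on every communicating kernel, it stops almost surely and
$$\max_z\ \mathbb E\|\widehat P_z-P^\star_z\|^2\le\varepsilon^2.\tag{1}$$

For a distribution $p$ and real $n>0$, define
$$\rho_n(p):=\frac1{n^2}+\sum_i\min\Big\{p_i^2,\ \frac{p_i(1-p_i)}n\Big\}.\tag{2}$$
Each coordinate is either ignored or estimated, whichever is cheaper. The first term pays for an unnoticed successor of probability $1/n$.

The **intrinsic complexity at accuracy $\varepsilon$**, denoted $b_\varepsilon(p)$, is the unique $n$ with $\rho_n(p)=\varepsilon^2$. From (2), and because $n^2\rho_n$ is nondecreasing,
$$\frac1\varepsilon\le b_\varepsilon(p)\le\frac{1-\|p\|^2}{\varepsilon^2}+\frac1\varepsilon,\qquad b_{u\varepsilon}(p)\le \frac{b_\varepsilon(p)}u\quad(u\ge1).\tag{3}$$

A *flow* is a vector $x\ge0$ with $\sum_a x(s,a)=\sum_z x(z)P_z(s)$ for all $s$. The cost of a demand vector $b\ge0$ is
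$$\mathcal C_P(b):=\min\{\|x\|_1:\ x\text{ is a flow and }x\ge b\}.$$
This function is monotone and sublinear. For every explorer and every fixed $t$,
$$\|b\|_1\le\mathcal C_P(b)\le(D(P)+1)\|b\|_1,\qquad \mathcal C_P(\mathbb EN_t)\le t+D(P).\tag{4}$$
For both upper bounds, close a path by a fastest return to its initial state. The expected counts of a closed path form a flow.

Our benchmark is
$$T^\star_\varepsilon(P):=\mathcal C_P\big((b_\varepsilon(P_z))_z\big).$$
We omit $P$ when it equals $P^\star$. The constant of Gu et al. (2026b) is $C^\star=\mathcal C(c^\star)$, where $c^\star(z)=1-\|P^\star_z\|^2$. For a fixed kernel, $\varepsilon^2T^\star_\varepsilon\to C^\star$ as $\varepsilon\to0$.

**Remark.** Complexity is not monotone in spread. For the uniform distribution on $k$ states, $b_\varepsilon$ equals $1/\varepsilon$ if $k=1$ and has order $\varepsilon^{-2}$ if $2\le k\le\varepsilon^{-2}$. It falls back to at most $\sqrt2/\varepsilon$ if $k\ge2\varepsilon^{-2}$.

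## 3 Pitman–Yor κ-Explorer

### 3.1 Algorithm

The inputs are an accuracy $\varepsilon\in(0,1/16]$, a curvature $\kappa\ge1$, and a confidence level $\delta\in(0,1/2]$.

**Posterior.** We treat states as arbitrary labels. Each row receives a Pitman–Yor prior with discount $\sigma=1-\varepsilon$, strength $0$, and a nonatomic base measure. All our guarantees are for a fixed true kernel.

Suppose $n\ge1$ samples have counts $X_n(i)$ and contain $K_n$ distinct states. By Pitman (1996, Corollary 20), the masses of the observed states and the total unseen mass are jointly Dirichlet, with parameters $X_n(i)-\sigma$ and $\sigma K_n$. The unseen mass is split independently into Poisson–Dirichlet$(\sigma,\sigma K_n)$ proportions, whose squares have expected sum $\varepsilon/(1+\sigma K_n)$.

The posterior mean of the mass function and the total posterior variance are therefore
$$\mu_n(i)=\frac{(X_n(i)-\sigma)_+}{n},$$
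$$V_n=\frac{\sum_i\mu_n(i)(1-\mu_n(i))+\varepsilon\sigma K_n/n}{n+1}=\frac{1-\|\mu_n\|^2-\sigma^2K_n/n}{n+1},\tag{5}$$
with $V_0=\varepsilon$. This is the Dirichlet formula with one new term, $-\sigma^2K_n/n$.

A row *retires* after
$$\nu:=\min\{n:V_n\le\varepsilon^2\}\le\varepsilon^{-2}$$
samples. Its estimate is $\mu_\nu$ with the missing mass spread evenly over the $S$ states. This is an orthogonal projection onto the vectors summing to one, so it cannot increase the error.

**Exploration Reward.** A retired pair has reward $0$. Any other pair has reward
$$r_t(z):=\min\Big\{\kappa,\ \min_{n\le N_t(z)}\frac{V_n(z)}{\varepsilon^2}\Big\}^{\kappa}\in[1,\kappa^\kappa].$$
Rewards never increase.

**Planning.** An estimate can be accurate in $\ell_2$ and still be a poor planning model, so we learn action values $H(s,a)$ directly. Write $h(s)=\max_aH(s,a)$. Each step costs $1$ and earns $Br_t$. The multiplier $B$ rises when exploration stops being profitable, and a second parameter $R$ tracks the range of $h$. The target of step $t$ is
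$$y_t:=Br_t(z_t)-1+h_t(s_t)+\frac{e^{\lambda\xi_t}-1}{\lambda},\qquad \xi_t:=h_t(s_{t+1})-h_t(s_t),\qquad\lambda:=\frac1{\kappa R},\tag{6}$$
where $H_t,h_t,r_t$ are the values held before the step.

> **Algorithm 1: Pitman–Yor κ-Explorer**
>
> Set $B\gets\kappa^{-\kappa}$ and $R\gets1$.
> 1. Begin a phase: set $H\equiv0$ and discard all open batches.
> 2. Play $a_t\in\arg\max_aH(s_t,a)$, observe $s_{t+1}$, and compute $y_t$.
> 3. If $z_t$ has no open batch, open one of capacity $\lceil8\kappa^2R\log(2(t+1)/\delta)\rceil$. Add $y_t$ to the batch of $z_t$. If it is full, set $H(z_t)\gets\min\{H(z_t),\text{batch mean}\}$ and close it.
> 4. Update the posterior of $z_t$ unless it has retired. If all pairs have retired, return their estimates.
> 5. If $\max h<0$, multiply $B$ by $1+1/\kappa$ and go to 1. Otherwise, if $\min h<-R$, double $R$ and go to 1. Otherwise go to 2.

### 3.2 Main Guarantees

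**Theorem 1 (Accuracy and exploration time).** *Let $P^\star$ be communicating and put $L=\kappa\log\kappa+\log(2D)$. Algorithm 1 stops almost surely and has the following properties.*

*(i) $\max_z\mathbb E\|\widehat P_z-P^\star_z\|^2\le C\varepsilon^2$.*

*(ii) With probability at least $1-\delta$,*
$$\tau\le\underbrace{CL\sqrt{\log(2D/\delta)}\;T^\star_{c\varepsilon}}_{\text{sampling}}+\underbrace{C\kappa^3LD^2SA\log(\kappa DSA/\delta)}_{\text{learning to navigate}}.$$

*(iii) Fix $P^\star$, $\delta$ and $\kappa\ge2+\log D$, and let $\varepsilon\to0$. The error in (i) is at most $(1+o(1))\varepsilon^2$. With probability at least $1-\delta$,*
$$\varepsilon^2\tau\le\Big(1+\frac{C\log(2D)}\kappa\Big)C^\star+o(1).$$

Part (i) bounds the true error, so dividing the input $\varepsilon$ by a constant gives an $\varepsilon$-accurate explorer. Since $T^\star_\varepsilon\ge SA/\varepsilon$, the sampling term in (ii) dominates for fixed $\kappa$, up to logarithms, once $\varepsilon\le D^{-2}$. Part (iii) recovers the asymptotic benchmark without an occupancy floor, a stability assumption, or positivity of $c^\star$.

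The benchmark cannot be substantially improved throughout any constant-factor neighborhood of a kernel.

**Theorem 2 (Local lower bound).** *Let $\Lambda=C\sqrt{\log(2SA)}$ with $C$ sufficiently large, and let $\varepsilon\le1/\Lambda$. For every $\varepsilon$-accurate explorer and every communicating $P$, there is a kernel $Q$ with $P/2\le Q\le3P/2$ entrywise such that*
$$\mathbb P_Q\big\{\tau>T^\star_{\Lambda\varepsilon}(Q)/400-D(Q)\big\}\ge1/2.$$

The explorer in Theorem 2 may be designed with knowledge of $P$. Both theorems can be evaluated at the same kernel $Q$. Apart from the additive terms, they then differ by logarithmic factors in accuracy and time.

For a fixed budget $T$, the corresponding benchmark is
$$\mathcal R_T:=\min_d\max_z\rho_{Td(z)}(P^\star_z),$$
where $d$ ranges over stationary occupancy measures, that is, flows of mass one.

**Corollary 3 (Fixed budget).** *There is an explorer that, given a budget $T\ge2$ with $T\ge CD^2SA\log^3T$, achieves*
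$$\max_z\mathbb E\|\widehat P_z-P^\star_z\|^2\le C\log^2(2D)\log(T)\,\mathcal R_T.$$

## 4 Comparison with Dirichlet Priors

Fix prior means $\mu_0(\cdot\mid z)$, and let $\bar P_z$ be the empirical row. Call an estimator *Dirichlet-type* if
$$\widehat P_z=W_z\bar P_z+(1-W_z)\mu_0(\cdot\mid z),$$
where $W_z\in[0,1]$ is any function of the data, with $W_z=0$ for unvisited pairs. This class contains the empirical kernel and every Dirichlet posterior mean. It also allows the concentration to be fitted or given a hyperprior.

**Theorem 4 (Separation).** *Let $A\ge3$, let $8\varepsilon\le\gamma\le1/10$, and let $S\ge C\varepsilon^{-2}$ be a power of two. For every $\mu_0$, there is a kernel with $D\le\log_2S$ and $C^\star\ge SA/6$ on which the following hold.*

*(i) Every explorer that returns a Dirichlet-type estimator satisfying (1) has $\tau\ge cSA/\varepsilon^2$ with probability at least $1/2$.*

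*(ii) Algorithm 1 with $\kappa=1$ and input $c\varepsilon$ satisfies (1), and has $\tau=\widetilde{\mathcal O}(\gamma SA/\varepsilon^2)$ with probability at least $1-\delta$.*

The hard rows consist of one successor of mass $\gamma$ on a uniform background. A small weight $W_z$ erases that successor, while a large weight keeps the noise of the singletons. Discounting treats the two differently.

With $\gamma=8\varepsilon$ and $S\asymp\varepsilon^{-2}$, the comparison is $\Omega(S^2A)$ against $\widetilde{\mathcal O}(S^{3/2}A)$ steps. The gap is also polynomial in the error. With $\gamma=n^{-1/2}$, $S\ge Cn^{3/2}$ and $nSA$ steps, it is $\Omega(n^{-1})$ against $\widetilde{\mathcal O}(n^{-3/2})$.

Dirichlet posterior variance can also understate the error. Consider a deterministic row with symmetric pseudo-count $\alpha$, and put $\beta=n+S\alpha$. The squared error is $S(S-1)\alpha^2/\beta^2$, while the posterior variance is at most $2(S-1)\alpha/\beta^2$. Under the Jeffreys prior, their ratio is at least $S/4$ at every sample size.

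## 5 Theoretical Analysis

The proof of Theorem 1 has two parts. We first study the retirement of a single row, which depends only on its own stream. We then bound the time needed to retire all rows.

### 5.1 Calibration of the Posterior Variance

**Lemma 5 (Calibration).** *There is a universal $c_0>0$ such that, for every distribution $p$ and every $\varepsilon\le1/16$:*

*(a) $\mathbb P\{\nu>u\,b_{c_0\varepsilon}(p)\}\le e^{-u^2}$ for all $u\ge2$.*

*(b) $\mathbb E\|\mu_\nu-p\|^3\le C\varepsilon^3$.*

*(c) For fixed $p$, as $\varepsilon\to0$, we have $\varepsilon^2\nu\to1-\|p\|^2$ almost surely and $\mathbb E\|\mu_\nu-p\|^2/\varepsilon^2\to1$.*

Appendix A compares $n^2V_n$ with a count of repeated observations that is monotone in $n$. If pairs can be sampled directly, the lemma already gives error $C\varepsilon^2$ from $C\sum_zb_{c_0\varepsilon}(P^\star_z)$ expected samples, with no logarithmic factor.

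### 5.2 Navigation

The first lemma says that rewards pay for the duration of a phase.

**Lemma 6 (Phase length).** *On every path, an initial segment of a phase that ends by time $T$ has length at most*
$$e^{1/\kappa}B\sum_t r_t(z_t)+C\kappa^2R^2SA\log(2T/\delta),$$
*where the sum runs over the segment.*

The second says that $B$ and $R$ grow only when necessary. Call a phase *sound* if both of the following hold. If it ends by doubling $R$, then $R<2D$. If it ends at time $t$ by raising $B$, then
$$B\langle b,r_t\rangle\le(1+1/\kappa)\,\mathcal C(b)\qquad\text{for all }b\ge0.\tag{7}$$
Here $B$ and $R$ are the values used during the phase.

**Lemma 7 (Soundness).** *With probability at least $1-\delta/2$, all phases are sound. Almost surely, all but finitely many are sound.*

Both lemmas are proved in Appendix B. Because (7) holds for all demands at once, we may apply it to the retirement counts $\nu(z)$, which the algorithm does not know in advance. Appendix C does so to prove Theorem 1 and Corollary 3. Appendices D and E prove Theorems 2 and 4.

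## 6 Conclusion

In large MDPs, the prior changes the rate of posterior-variance exploration. Every Dirichlet prior can require quadratically too many samples per pair. A Pitman–Yor prior with discount $1-\varepsilon$ keeps a closed-form variance, controls the true error on all kernels, and attains the benchmark $T^\star_\varepsilon$ in the sense of Theorems 1 and 2. We have not determined the optimal logarithmic factors or start-up cost, and we report no experiments. The results concern squared $\ell_2$ loss and do not imply accuracy in total variation.

## References

- F. J. Anscombe. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.*, 1952.
- V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.
- P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.
- D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
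- M. Falahatgar, M. Ohannessian, A. Orlitsky, V. Pichapati. The power of absolute discounting: all-dimensional distribution estimation. *NeurIPS*, 2017.
- V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. *NeurIPS*, 2024.
- S. Franssen, A. van der Vaart. The Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. *Electron. J. Stat.*, 2022.
- X. Gu, U. Mitra, T. Javidi. κ-Explorer: minimax active model estimation in MDPs. arXiv:2602.20404, 2026a.
- X. Gu, U. Mitra, T. Javidi. Bayesian κ-Explorer for minimax model estimation in MDPs. arXiv:2611.25160, 2026b.
- Y. Han, J. Niles-Weed, Y. Shen, Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.
- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
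- D. Kartik, N. Sood, U. Mitra, T. Javidi. Adaptive sampling for estimating distributions: a Bayesian upper confidence bound approach. *L4DC*, 2021.
- S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643, 2024.
- H. Ney, U. Essen, R. Kneser. On structuring probabilistic dependences in stochastic language modelling. *Comput. Speech Lang.*, 1994.
- A. Orlitsky, A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NeurIPS*, 2015.
- J. Pitman. Some developments of the Blackwell–MacQueen urn scheme. *Statistics, Probability and Game Theory*, IMS, 1996.
- J. Pitman, M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 1997.
- S. Shekhar, T. Javidi, M. Ghavamzadeh. Adaptive sampling for estimating probability distributions. *ICML*, 2020.
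- A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.
- J. Tarbouriech, S. Shekhar, M. Pirotta, M. Ghavamzadeh, A. Lazaric. Active model estimation in Markov decision processes. *UAI*, 2020.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.
- Y. W. Teh. A hierarchical Bayesian language model based on Pitman–Yor processes. *COLING/ACL*, 2006.
- G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
- T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

## Appendix A. Proof of Lemma 5

Order the states so that $p_1\ge p_2\ge\cdots$. Then $p_i\le1/2$ for $i\ge2$. We abbreviate $X_n(i)$ to $X_i$.

**Step 1: a monotone proxy.** The statistic
$$Y_n:=\sum_i\min\{(X_i-1)_+,\ n-X_i\}$$
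is nondecreasing in $n$. For observed $i$, put $x_i=X_i-\sigma$. By (5),
$$n(n+1)V_n=\sum_{i:X_i\ge1}\frac{x_i(n-x_i)}n+\varepsilon\sigma K_n.$$
Each summand lies between $\frac12\min\{x_i,n-x_i\}$ and $\min\{x_i,n-x_i\}$. This minimum is at least the $i$th term of $Y_n$. It exceeds that term by at most $\varepsilon$ unless $X_i>(n+1)/2$. There is at most one such index, and its excess is at most $1$. Hence
$$Y_n/2\le n(n+1)V_n\le Y_n+1+2\varepsilon n.\tag{8}$$

If $K_n=n$, then $V_n\ge\varepsilon\sigma/(n+1)$. Otherwise some $X_i\ge2$, and its summand is at least $\sigma/2$. Therefore
$$V_n\ge\min\Big\{\frac\varepsilon{4n},\frac1{8n^2}\Big\},\qquad\text{so}\qquad\nu\ge\frac1{4\varepsilon}\ge4.\tag{9}$$

**Step 2: exponential moments.** Let $g_n=n^2\rho_n(p)-1\le n$. We claim that for $n\ge2$,
$$\mathbb Ee^{Y_n/2}\le e^{Cg_n},\qquad\mathbb Ee^{-2Y_n}\le5e^{-cg_n}.\tag{10}$$

Put $w=np_i$ and $\ell_i=\min\{w,w^2\}$. We first show that
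$$\mathbb Ee^{(X_i-1)_+}\le e^{C\ell_i},\qquad\mathbb Ee^{-(X_i-1)_+}\le e^{-c\ell_i}.\tag{11}$$
For the first bound, use $\mathbb Ee^{X_i}\le e^{(e-1)w}$ if $w\ge1$, and $\mathbb P\{X_i=k\}\le w^k/k!$ if $w<1$. For the second, if $w\ge4$, the expectation is at most $e^{1-(1-1/e)w}\le e^{-w/3}$. If $w<4$, split the sample into two parts of size at least $n/3$. This gives $\mathbb P\{X_i\ge2\}\ge(1-e^{-w/3})^2\ge cw^2$, which suffices.

Let $Y'$ be the first term of $Y_n$, and let $Y''=\sum_{i\ge2}(X_i-1)_+$. Set $g'=\min\{\ell_1,n(1-p_1)\}$ and $g''=\sum_{i\ge2}\ell_i$. Then $g_n\le g'+g''\le2g_n$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus the mean of a product of nonnegative functions of distinct counts, all increasing or all decreasing, is at most the product of their means. By (11),
$$\mathbb Ee^{Y''}\le e^{Cg''},\qquad\mathbb Ee^{-Y''}\le e^{-cg''}.$$
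The variable $Y'$ is the minimum of $(X_1-1)_+$ and the binomial variable $n-X_1$. Bounding $e^{Y'}$ by either exponential, and $e^{-Y'}$ by the sum of the two, gives
$$\mathbb Ee^{Y'}\le e^{Cg'},\qquad\mathbb Ee^{-Y'}\le2e^{-cg'}.$$
Since $Y_n\le Y'+Y''$, Cauchy–Schwarz proves the first part of (10).

For the second part, $Y_n\ge(Y'+Y'')/3$ unless $X_i>3n/4$ for some $i\ge2$. The indices $i\ge2$ can be merged into at most three groups of mass at most $1/2$. By Hoeffding's inequality, the exception has probability at most $3e^{-n/8}$. Hence
$$\mathbb Ee^{-2Y_n}\le\mathbb Ee^{-(Y'+Y'')/2}+3e^{-n/8},$$
and Cauchy–Schwarz completes the proof of (10).

**Step 3: tails of $\nu$.** Take $n=\lfloor ub_{c_0\varepsilon}\rfloor$ with $u\ge2$. Then $g_n\le c_0^2\varepsilon^2n^2$ and $\varepsilon n\ge u/(2c_0)$. For small $c_0$, the event $\nu>n$ forces $Y_n\ge\varepsilon^2n^2/2$ by (8). By (10), its probability is at most $e^{-\varepsilon^2n^2/8}\le e^{-u^2}$. This proves (a).

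Next suppose $\nu\le b_{u\varepsilon}$, and let $n$ be the power of two with $n\le\nu<2n$. Then $n\ge1/(8\varepsilon)$ and $g_n\ge u^2\varepsilon^2n^2-1$. By (8), $Y_n\le Y_\nu\le8\varepsilon^2n^2$. For each such $n$, (10) bounds the probability of this inequality by $C\exp\{(16-cu^2)\varepsilon^2n^2\}$. Summing over $n$, and enlarging $C$ to cover small $u$, gives
$$\mathbb P\{\nu\le b_{u\varepsilon}\}\le Ce^{-cu^2}\qquad(u\ge1).\tag{12}$$

**Step 4: a maximal inequality.** For an integer $k\ge2$, let $G_k=\sup_{n\ge k}\|\mu_n-p\|^2$. We claim that
$$\|G_k\|_{L^2}\le C\rho_k(p)+\varepsilon^2.\tag{13}$$

First consider $p_i\ge1/k$. For $n\ge k$, we have $|\mu_n(i)-X_n(i)/n|\le1/k$, and $X_n(i)/n$ is a reverse martingale. The fourth central moment of $X_k(i)$ is at most $(2kp_i(1-p_i)+1)^2$. Doob's $L^4$ inequality gives
$$\Big\|\sup_{n\ge k}(\mu_n(i)-p_i)^2\Big\|_{L^2}\le C\Big(\frac{p_i(1-p_i)}k+\frac1{k^2}\Big).$$
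For $i\ge2$, the second term is at most twice the first. These bounds therefore sum to at most $C\rho_k$.

Now let $I=\{i:p_i<1/k\}$ and $q=\sum_{i\in I}p_i^2\le2\rho_k$. Define
$$U_n=\sum_{i\in I}\frac{X_i(X_i-1)}{n(n-1)}.$$
Since $(X_i-\sigma)_+^2\le2X_i(X_i-1)+\varepsilon^2X_i$, we have
$$\sum_{i\in I}(\mu_n(i)-p_i)^2\le q+2U_n+\varepsilon^2.$$
The U-statistic $U_n$ is a reverse martingale with mean $q$, and
$$\operatorname{Var}U_k\le\frac4k\sum_{i\in I}p_i^3+\frac{2q}{k(k-1)}\le\frac{8q}{k^2}.$$
Doob's $L^2$ inequality gives $\|\sup_{n\ge k}U_n\|_{L^2}\le C(q+k^{-2})$. This proves (13).

**Step 5: proof of (b).** Let $k_j=\max\{2,\lceil b_{2^j\varepsilon}\rceil\}$, and let $J$ be the first $j\ge0$ with $\nu\ge k_j$. By (12), $\mathbb P\{J=j\}\le Ce^{-c4^j}$. Hölder's inequality and (13) give
$$\mathbb E\|\mu_\nu-p\|^3\le\sum_j\|G_{k_j}\|_{L^2}^{3/2}\,\mathbb P\{J=j\}^{1/4}\le C\varepsilon^3\sum_j8^je^{-c4^j}\le C\varepsilon^3.$$

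**Step 6: proof of (c).** Put $v=1-\|p\|^2$. By (5), $(n+1)V_n$ differs from $1-\|X_n/n\|^2$ by at most $CS/n$. Thus $nV_n\to v$ almost surely, uniformly in $\varepsilon$. We have $\nu\to\infty$ by (9), and $V_\nu\le\varepsilon^2<V_{\nu-1}$. Hence $\varepsilon^2\nu\to v$.

Suppose $v>0$. The central limit theorem remains valid at a random index whose ratio to a deterministic divergent index tends to one (Anscombe, 1952). So $(\mu_\nu-p)/\varepsilon$ converges in law to a centered Gaussian vector whose covariance has trace one. Part (b) supplies uniform integrability of the squared norm.

If $v=0$, then $n(n+1)V_n=2\sigma-\sigma^2-\sigma^2/n$, so $\varepsilon\nu\to1$. The squared error is $\sigma^2/\nu^2$, and the claim follows. ∎

## Appendix B. Proofs of Lemmas 6 and 7

Within a phase, $H_t$ and $h_t$ are nonincreasing. Whenever an action is chosen, $-R\le h_t\le0$, so $|\lambda\xi_t|\le1/\kappa$. Since $e^x\ge1+x+x^2/4$ for $x\ge-1$,
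$$y_t\ge Br_t(z_t)-1+h_t(s_{t+1})+\lambda\xi_t^2/4.\tag{14}$$
In particular, all targets and all values of $H$ are at least $-1-R$.

**Proof of Lemma 6.** The action is greedy, so $h_t(s_t)=H_t(z_t)$. With $\phi(x)=e^{\lambda x}/\lambda$, equation (6) reads
$$e^{\lambda h_t(s_t)}\big(1-Br_t(z_t)\big)=e^{\lambda H_t(z_t)}\big(H_t(z_t)-y_t\big)+\phi(h_t(s_{t+1}))-\phi(h_t(s_t)).$$
Sum over the segment, and let $m$ be the largest batch capacity in it.

The value $H(z)$ is constant during a batch of $z$. A completed batch therefore contributes to the first term at most $m$ times the resulting decrease of $H(z)$. An unfinished batch contributes at most $m(1+R)$. The first terms thus total at most $2m(1+R)SA$.

The function $\phi$ is increasing and $1$-Lipschitz on $(-\infty,0]$. The remaining terms telescope, leaving a nonpositive boundary term and the decreases of $h$. These total at most $S(1+R)$.

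The weights on the left lie in $[e^{-1/\kappa},1]$. The length is therefore at most $e^{1/\kappa}(B\sum_tr_t(z_t)+6mRSA)$. Substituting the capacity proves the lemma. ∎

**Proof of Lemma 7.** Say that a batch of $z$ *fails* if it fills and its mean target is less than the batch average of
$$Br_u(z)-1-1/\kappa+P^\star_zh_u.$$
Put $\eta=\lambda/4$, and let $\mathbb E_u$ condition on the history through action $u$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, the product over the steps of a batch of
$$\exp\{\eta\,\mathbb E_u\xi_u-\eta\xi_u-\eta^2\xi_u^2\}$$
is a nonnegative supermartingale.

By (14) and Ville's inequality, a batch of capacity $m$ opened at time $t$ fails with probability at most
$$e^{-\eta m/\kappa}\le\frac{\delta^2}{4(t+1)^2}.$$
At most one batch opens at each time, and these bounds sum to at most $\delta/2$. By the union bound and Borel–Cantelli, it remains to show that a phase without failures is sound.

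In such a phase, each $H_t(z)$ is zero or the mean of an earlier batch. Because $r$ and $h$ are nonincreasing, whenever $h_t(s)<0$ we have
$$h_t(s)\ge Br_t(s,a)-1-1/\kappa+P^\star_{s,a}h_t\qquad\text{for all }a.\tag{15}$$

If the phase ends by raising $B$, then (15) holds at every state. Multiply it by an optimal flow $x\ge b$ and sum. The terms in $h_t$ cancel, leaving (7).

If the phase ends by doubling $R$, then $h_t(s^\circ)=0$ for some $s^\circ$. Follow a fastest policy to $s^\circ$ until it first enters $\{h_t=0\}$. Summing (15) in expectation along this path gives $h_t\ge-2D$ everywhere. Hence $R<2D$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 3

**Termination and part (i).** The total available reward is finite, so Lemma 6 shows that each phase is finite. Take $b$ in (7) to be the indicator of an unretired pair. By (4), a sound phase raises $B$ only if $B\le2(D+1)$. It doubles $R$ only if $R<2D$. Lemma 7 therefore implies almost-sure termination. Part (i) follows from Lemma 5(b).

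**Part (ii).** Suppose all phases are sound. Let $B_0<\dots<B_J$ be the successive multipliers, and set $B_{-1}=0$. Let $r^j$ be the reward vector when $B_j$ comes into use, and let $\Phi_j$ be the total reward collected from then on. For every $b\ge0$,
$$B_j\langle b,r^j\rangle\le(1+1/\kappa)^2\mathcal C(b).\tag{16}$$
For $j\ge1$ this is (7). For $j=0$ it follows from $B_0r^0\le1$ and (4).

In particular, $B_J\le4(D+1)$. Also $R\le4D$ throughout, so there are at most $C\kappa L$ phases. Lemma 6 and summation by parts give
$$\tau\le e^{1/\kappa}\sum_{j=0}^J(B_j-B_{j-1})\Phi_j+C\kappa^3LD^2SA\log(2\tau/\delta).\tag{17}$$

Write $\nu=(\nu(z))_z$. Rewards are nonincreasing and vanish at retirement, so $\Phi_j\le\langle\nu,r^j\rangle\le4\mathcal C(\nu)/B_j$. Moreover,
$$\sum_j\frac{B_j-B_{j-1}}{B_j}\le1+\log\frac{B_J}{B_0}\le CL.$$
The first term of (17) is thus at most $CL\,\mathcal C(\nu)$. To remove $\tau$ from the second, use $M\log(2\tau/\delta)\le\tau/2+M\log(4M/\delta)$ with $M=C\kappa^3LD^2SA$.

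It remains to bound $\mathcal C(\nu)$. Let $\bar b(z)=b_{c_0\varepsilon}(P^\star_z)$ and $u=2+\sqrt{\log(2(D+1)/\delta)}$. By sublinearity and (4),
$$\mathcal C(\nu)\le u\,\mathcal C(\bar b)+(D+1)\|(\nu-u\bar b)_+\|_1.$$
By Lemma 5(a), the last term has mean at most $(D+1)e^{-u^2}\|\bar b\|_1\le\frac\delta2\mathcal C(\bar b)$. Markov's inequality gives $\mathcal C(\nu)\le(u+1)T^\star_{c_0\varepsilon}$ with probability at least $1-\delta/2$. This proves (ii).

**Part (iii).** The error bound is Lemma 5(c). That lemma and continuity of $\mathcal C$ also give $\varepsilon^2\mathcal C(\nu)\to C^\star$ almost surely. Deterministic rows contribute $O(1/\varepsilon)$ to each $\Phi_j$.

Consider any other row, with $\varepsilon$ small. By (9), $V_n\ge\kappa\varepsilon^2$ for $n\le1/(4\kappa\varepsilon)$. For larger $n$, Step 6 of Appendix A gives $V_n=(1+o(1))c^\star(z)/n$ uniformly. The reward after $n<\nu(z)$ samples is therefore uniformly
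$$(1+o(1))\min\{\kappa,\nu(z)/n\}^\kappa.$$
Comparing its tail sum with an integral gives
$$\Phi_j\le\frac1{\kappa-1}\sum_z\nu(z)\,r^j(z)^{1-1/\kappa}+\frac1\kappa\sum_{z:\,r^j(z)\ge\kappa^\kappa/2}\nu(z)\,r^j(z)+o(\varepsilon^{-2}).$$

By Hölder's inequality, (4) and (16), the first sum is at most $(1+1/\kappa)^2\mathcal C(\nu)B_j^{1/\kappa-1}$. Another integral comparison gives
$$\sum_j(B_j-B_{j-1})B_j^{1/\kappa-1}\le\kappa B_J^{1/\kappa}.$$
The second sum is at most $(1+1/\kappa)^2\mathcal C(\nu)/B_j$. Applying (16) to a single pair shows that it is empty unless $B_j\le8(D+1)B_0$.

Substituting in (17), we obtain
$$\varepsilon^2\tau\le e^{1/\kappa}\Big(1+\frac1\kappa\Big)^2\Big[\frac{\kappa\,(4D+4)^{1/\kappa}}{\kappa-1}+\frac{1+\log(8D+8)}\kappa\Big]C^\star+o(1).$$
For $\kappa\ge2+\log D$, the coefficient is at most $1+C\log(2D)/\kappa$. The remainder tends to zero almost surely, so it is bounded by a deterministic $o(1)$ with probability at least $1-\delta/2$. ∎

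**Proof of Corollary 3.** Run Algorithm 1 repeatedly on fresh data, with $\kappa=1$, $\delta=T^{-3}$, and $\varepsilon=2^{-j}$ for $j=4,5,\dots$. At time $T$, return the last completed output, or uniform rows if there is none.

Put $\varepsilon_T=\sqrt{\mathcal R_T}\ge1/T$, so that $T^\star_{\varepsilon_T}\le T$. Let $\Gamma=C'\log(2D)\sqrt{\log T}$ with $C'$ large. Let $j^\star\le\log_2T$ be the largest integer $j$ with $2^{-j}\ge\Gamma\varepsilon_T$. If $j^\star<4$, the claim is trivial.

By (3), $T^\star_{c2^{-j}}\le2^j\varepsilon_TT/c$ for $j\le j^\star$. Summing Theorem 1(ii) shows that run $j^\star$ finishes by time $T$, except with probability $T^{-3}\log_2T$. Imagine that the runs continue forever. When run $j^\star$ finishes in time, each row's returned squared error is at most the sum of its squared errors over runs $j\ge j^\star$. By Theorem 1(i), the risk is at most
$$C4^{-j^\star}+2T^{-3}\log_2T\le C\Gamma^2\mathcal R_T.\qquad∎$$

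## Appendix D. Proof of Theorem 2

**The neighborhood.** Fix a row $p=P_z$, sorted in decreasing order. Put
$$n=n_z=b_{\Lambda\varepsilon/2}(p),\qquad e_i=\min\{p_i^2,\ p_i(1-p_i)/n\}.$$
The $e_i$ are nonincreasing, since $p_i+p_j\le1$ for $i\ne j$. For signs $\omega_k\in\{\pm1\}$, $k\le S/2$, define
$$q=p+\sum_k\omega_k\frac{\sqrt{e_{2k}}}2\,(\mathbf 1_{2k-1}-\mathbf 1_{2k}),$$
where $\mathbf 1_i$ is the point mass at $i$.

Using separate signs for each row gives kernels $Q$ with $P/2\le Q\le3P/2$. They are communicating. They satisfy $\rho_n(Q_z)\le\frac94\rho_n(P_z)$, so $b_{\Lambda\varepsilon}(Q_z)\le n_z$.

Let $E_z$ be the event that the explorer stops with $N_\tau(z)\le n_z/64$ and $\|\widehat P_z-Q_z\|\le4\varepsilon$. This event depends on stream $z$ only through its first $\lfloor n_z/64\rfloor$ entries. We will find signs such that
$$\mathbb P_Q(E_z)<1/4\qquad\text{for every }z.\tag{18}$$

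**Rows with $n\le1/(16\varepsilon)$ or $e_1\ge512\varepsilon^2$.** For any signs, we construct $q'$ whose support contains that of $q$, with $\|q'-q\|\ge8\varepsilon$ and $\mathrm{KL}(q\,\|\,q')\le2/n$.

If $n\le1/(16\varepsilon)$, choose $j$ with $q_j\le1/2$ and set $q'=(1-16\varepsilon)q+16\varepsilon\mathbf 1_j$. The divergence is at most $-\log(1-16\varepsilon)\le32\varepsilon\le2/n$.

Otherwise, $p_1(1-p_1)\ge512n\varepsilon^2\ge32\varepsilon$, so $1-q_1\ge16\varepsilon$. Increase $q_1$ by $8\varepsilon$ and rescale the other coordinates. Then
$$q_1'(1-q_1')\ge p_1(1-p_1)/8\ge64n\varepsilon^2.$$
The divergence is at most $(8\varepsilon)^2/(q_1'(1-q_1'))\le1/n$.

Replacing row $z$ by $q'$ leaves the kernel communicating. Under the new kernel, the same event $E_z$ entails an error of at least $4\varepsilon$, so it has probability at most $1/16$. Pinsker's inequality for $\lfloor n/64\rfloor$ samples gives $\mathbb P_Q(E_z)\le1/16+1/8<1/4$.

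**The remaining rows.** Here $n^{-2}+e_1<768\varepsilon^2$. For large $\Lambda$, this implies
$$\sum_ke_{2k}\ge\frac12\sum_{i\ge2}e_i\ge\frac{\Lambda^2\varepsilon^2}{16}.$$

Draw all signs uniformly. Reveal the other rows, their streams, and the explorer's internal randomness. Also reveal the first $M$ entries of stream $z$, where $M$ is an independent Poisson variable of mean $n$. Simulate the explorer with this information. Let $\tilde q$ be its estimate of row $z$, or $p$ if the revealed entries run out. Since $n>\Lambda/16$, we have $\mathbb P\{M\ge n/64\}\ge1/2$. Hence
$$\mathbb P(E_z)\le2\,\mathbb P\{\|\tilde q-q\|\le4\varepsilon\}.$$

Given the signs, the revealed counts are independent Poisson variables with means $nq_i$. The signs $\omega_k$ are therefore independent under the posterior. Let $\pi_k$ be the smaller of the two posterior probabilities of $\omega_k$. It depends only on counts $2k-1$ and $2k$, so the $\pi_k$ are independent.

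For $e_{2k}>0$, the two possible laws of these counts have divergence at most $4ne_{2k}/p_{2k}\le4$. The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, gives $\mathbb E\pi_k\ge e^{-4}/4$.

For at least one value of $\omega_k$, the squared error of $\tilde q$ on these two coordinates is at least $e_{2k}/2$. Using $e_{2k}\le512\varepsilon^2$, we obtain
$$\mathbb Ee^{-\|\tilde q-q\|^2/\varepsilon^2}\le\mathbb E\prod_k\Big(1-\pi_k\big(1-e^{-e_{2k}/(2\varepsilon^2)}\big)\Big)\le\exp\Big(-c\sum_k\frac{e_{2k}}{\varepsilon^2}\Big)\le e^{-c\Lambda^2/16}.$$
Thus $\mathbb P(E_z)\le2e^{16-c\Lambda^2/16}<1/(4SA)$. Summing over these rows shows that some choice of signs satisfies (18).

**From counts to time.** Fix such a $Q$. By (18) and accuracy, $\mathbb P_Q\{N_\tau(z)\le n_z/64\}\le5/16$ for every $z$.

Suppose $\mathbb P_Q\{\tau\le t\}>1/2$ for an integer $t$, and extend the trajectory arbitrarily after $\tau$. Then $N_t(z)>n_z/64$ with probability at least $3/16$. Hence $\mathbb E_QN_t(z)\ge3n_z/1024$ for every $z$. By (4),
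$$t+D(Q)\ge\tfrac3{1024}\,T^\star_{\Lambda\varepsilon}(Q)>\tfrac1{400}\,T^\star_{\Lambda\varepsilon}(Q).\qquad∎$$

## Appendix E. Proof of Theorem 4

Identify the states with residues modulo $S$. Two actions move deterministically from $s$ to $2s$ and $2s+1$, so $D\le\log_2S$. For every other pair $z$, choose $j$ with $\mu_0(j\mid z)\le1/S$ and set
$$P^\star_z=p=\gamma\mathbf 1_j+(1-\gamma)\,\mathrm{Unif}.$$
These rows have $1-\|p\|^2\ge1/2$, so $C^\star\ge S(A-2)/2\ge SA/6$.

Every row satisfies $\rho_n\le n^{-2}+2\gamma/n+1/S$. For a fixed small constant $c'$ and $S\ge C\varepsilon^{-2}$, it follows that $b_{c'\varepsilon}\le C\gamma/\varepsilon^2$. Part (ii) now follows from (4) and Theorem 1.

For part (i), fix a nondeterministic row and write $N=N_\tau(z)$. By the maximal inequality for reverse martingales, with probability at least $3/4$,
$$\sup_nX_n(j)/n\le4p_j\le1/2.$$
On this event there are two cases.

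- If $W_z\le1/8$, then $\widehat P_z(j)\le p_j/2+1/S$. The error is at least $\gamma/2-1/S\ge3\varepsilon$.
- If $W_z>1/8$, at least $N/2$ samples lie outside $j$. Restricted to those coordinates, $\widehat P_z$ has norm at least $1/(8\sqrt{2N})$, whereas $p$ has norm at most $S^{-1/2}\le\varepsilon$. The error is at least $3\varepsilon$ unless $N>1/(2048\varepsilon^2)$.

By (1), an error of at least $3\varepsilon$ has probability at most $1/9$. Each of the $S(A-2)$ rows therefore has $N>1/(2048\varepsilon^2)$ with probability at least $23/36$.

The fraction of rows with this property lies in $[0,1]$ and has mean at least $23/36$. It is thus at least $1/4$ with probability at least $14/27>1/2$. On that event, $\tau\ge S(A-2)/(8192\varepsilon^2)$. ∎
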